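# Logical Width Is the Monotone Circuit Exponent of Quantified Conjunctive Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A positive first-order sentence of width $k$ can be evaluated on $n$-element structures by monotone circuits of size $O(n^k)$. We prove a converse for *quantified conjunctive queries* (*QCQs*), the equality-free sentences built from $\wedge$, $\forall$ and $\exists$. Fix a QCQ, or a finite disjunction of QCQs, and let $k$ be the least width of an equivalent first-order sentence. Then every monotone circuit that evaluates it has size at least $n^k/(\log n)^{O(1)}$. The bound is unconditional. It allows self-joins, any number of quantifier alternations, and gates that compute arbitrary monotone functions of two real numbers. Thus evaluating a minimum-width formula is optimal among monotone circuits, up to polylogarithmic factors. We also show that the statement fails for general positive sentences.

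## 1 Introduction

**Background.** The *width* of a formula is the largest number of free variables in any of its subformulae. The *logical width* $\mathsf{logwidth}(\varphi)$ is the least width of a first-order sentence equivalent to $\varphi$. Bova and Chen [BC19] determined it for existential-positive sentences. Chen, Mogavero and Thompson [CMT26] determined it for self-join-free QCQs, by showing that the rewriting algorithm of Chen and Mengel [CM26] attains it.

One minimises width because width $k$ permits evaluation in $O(n^k)$ steps. The results above, however, compare a query only with other formulae. An evaluation procedure can do things that a formula cannot: it can hash the universe, treat different elements differently, count, and use a number of stages that grows with $n$. So these results leave open whether logical width measures the cost of evaluation.

**Monotone circuits.** We answer this question for evaluation without negation or subtraction. The input is the list of membership bits of a structure with universe $[n]$. A *monotone real circuit* [Pud97, HC99] may apply any nondecreasing function to two previously computed numbers. This covers AND and OR, minimum and maximum, thresholds, and sums and products of nonnegative numbers. There is no restriction on depth, uniformity or symmetry.

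Some restriction is necessary. The query
$$\varphi_1=\forall y\,\forall y'\,\exists x\,(E(y,x)\wedge F(y',x))$$
has logical width $3$, and fast matrix multiplication evaluates it in subcubic size. Two further examples are
$$\varphi_2=Q_1v_1\cdots Q_{m-1}v_{m-1}\,\forall v_m\,\exists x\bigwedge_{i}E_i(v_i,x),$$
$$\varphi_3=\forall y_1\cdots\forall y_m\,\exists x_1\cdots\exists x_l\Big(\bigwedge_{i,j}E_{ij}(y_i,x_j)\wedge\bigwedge_{i<j}F_{ij}(x_i,x_j)\Big).$$
Their logical widths are $m+1$, for every choice of the $Q_i$, and $m+l$.

**Contributions.** Our main result is that logical width is exactly the exponent of monotone evaluation.

**Theorem 1.1 (Main Result).** *Let $\varphi$ be a QCQ or a finite disjunction of QCQs, with self-joins allowed, and let $k=\mathsf{logwidth}(\varphi)$. On $n$-element structures, $\varphi$ has monotone Boolean circuits of size $O(n^k)$. There is a constant $c$, depending on $\varphi$, such that for all sufficiently large $n$ every monotone real circuit for $\varphi$ has size at least $n^k/(\log n)^c$.*

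In each of the three examples, every quantifier therefore costs a full factor of $n$, up to logarithms.

**Earlier work.** Razborov [Raz85] and Alon and Boppana [AB87] proved bounds of this form for cliques of fixed size. For coloured subgraph isomorphism with a pattern of treewidth $\mathsf{tw}$, the method of Li, Razborov and Rossman [LRR17] gives monotone size $n^{\Omega(\mathsf{tw}/\log\mathsf{tw})}$; see [KR20]. Komarath, Pandey and Rahul [KPR20] obtained the exact exponent $\mathsf{tw}+1$ for monotone *arithmetic* circuits computing homomorphism polynomials. Choudhury et al. [CLSS26] study monotone lower bounds for Orthogonal Vectors, whose complement is $\varphi_1$ with a separate range for $x$.

The closest technique is the lifting of resolution width to monotone circuit size by Garg, Göös, Kamath and Sokolov [GGKS18], with its sunflower refinements [LMMPZ22, dRV25]. We borrow from it the use of pointers into tables, and we use the familiar alternative between many disjoint sets and a small hitting set. The purely existential case of Theorem 1.1 is close to what these methods give. The new part is the exact exponent under quantifier alternation.

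**On the role of alternation.** In those lifting theorems one player holds all the pointers. A gate that refers to $k$ pointers is relevant to about an $n^{-k}$ fraction of that player's inputs, and these inputs can be discarded.

With both quantifiers present, a gate may refer to $i$ pointers of one player and $k-i$ of the other. It is then relevant to few *pairs* of inputs, but to too many inputs of either player for us to discard them. Our hard inputs let each pointer depend on replies to the opponent's earlier moves. A fresh reply selects a new set of pointers for all later variables. This lets the players take turns in avoiding the bad pairs, in the order of the quantifier prefix.

**Organisation.** Section 2 contains the preliminaries. Section 3 derives Theorem 1.1 from a lower bound for *simple* QCQs and two reductions. Section 4 proves the lower bound, and Section 5 proves the reductions.

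## 2 Preliminaries

**Structures and logic.** Structures are finite and nonempty, and relation symbols have positive arity. Equivalence and entailment refer to finite structures. A QCQ is a sentence built from relation atoms with $\wedge$, $\forall$ and $\exists$. It is *self-join-free* if no relation symbol occurs twice. Logical width is taken over all first-order sentences, with equality allowed. We use the following consequence of [CMT26, Theorem 1.1].

**Theorem 2.1 ([CMT26]).** *Every self-join-free QCQ $\psi$ is equivalent to a QCQ of width $\mathsf{logwidth}(\psi)$.*

We also use the bramble theorem [ST93]. A graph of treewidth $k-1$ has a family of connected vertex sets, any two of which intersect or are joined by an edge, such that no set of fewer than $k$ vertices meets them all.

**Circuits.** Every gate is an input bit, a constant, or a function of two earlier gates that is nondecreasing in each argument. The output must be $1$ on models and $0$ on non-models. Size counts all gates, including input gates. Let $\mathsf{mc}(\varphi,n)$ be the least size of a circuit for $\varphi$ on universe $[n]$. Duplicating an element preserves equality-free sentences, so for these $\mathsf{mc}(\varphi,n)$ is nondecreasing in $n$.

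A positive sentence of width $k$ has monotone Boolean circuits of size $O(n^k)$: compute every subformula under every assignment to its free variables. Throughout, the query is fixed and $n$ is large. *Polylogarithmic* means at most $(\log n)^{O(1)}$.

**Reductions.** Write $\psi\preceq\varphi$ if there is a constant $c$ with the following property. For each $n$, structures $I$ on $[n]$ can be mapped to structures $I'$ on a fixed universe of size at most $cn$, such that

- $I\models\psi$ if and only if $I'\models\varphi$, and
- each bit of $I'$ is a constant or a conjunction of at most $c$ bits of $I$.

Then $\mathsf{mc}(\psi,n)=O(\mathsf{mc}(\varphi,cn))$.

The reduction is a *blow-up* if $I'$ has universe $M\times[n]$ for a fixed finite set $M$ of *colours*, and each bit $R((m_1,a_1),\dots,(m_r,a_r))$ is a constant or a bit $R'(a_1,\dots,a_r)$, the choice depending only on $R$ and the colours. A blow-up gives $\mathsf{logwidth}(\psi)\le\mathsf{logwidth}(\varphi)$. Indeed, a quantifier over $M\times[n]$ can be replaced by a finite conjunction or disjunction of quantifiers over $[n]$, and this does not increase width.

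**Blocks.** We use a version of the regions of [CM26, CMT26]. An *atomic block* is a formula $\forall Y\,\alpha$, where $\alpha$ is an atom and $Y$ is a possibly empty set of its variables. A *non-atomic block* is a formula
$$\beta=\forall Y\,\exists X\,(\beta_1\wedge\dots\wedge\beta_r)$$
whose *children* $\beta_i$ are blocks, subject to the following conditions.

- Every variable of $X\cup Y$ is free in some child.
- The sets $\mathsf{free}(\beta_i)\cap X$ are nonempty and form a connected hypergraph on $X$.
- Every non-atomic child begins with a universal quantifier.

We write $X_\beta,Y_\beta$ for $X,Y$ and call the conjunction the *body*. By induction, any two atoms of a block are linked by a chain of its atoms in which neighbours share an existential variable bound in the block. We call this *connectivity*.

A QCQ is *normal* if it is a conjunction of blocks and no variable is quantified twice. Its *blocks* are these conjuncts and their descendants.

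For non-atomic $\beta$, let $V_\beta=\mathsf{free}(\beta)\cup Y_\beta$. Let $H_\beta$ be the graph on $V_\beta\cup X_\beta$ obtained by making $V_\beta$ and each $\mathsf{free}(\beta_i)$ a clique, and put $w(\beta)=\mathsf{tw}(H_\beta)+1$. For atomic $\beta$, let $w(\beta)$ be the number of distinct variables in its atom. For normal $\psi$, let $w(\psi)$ be the maximum of $w$ over its blocks.

**Lemma 2.2 (cf. [CM26]).** *Every QCQ is equivalent to a normal QCQ with the same number of atoms. Every normal QCQ $\psi$ is equivalent to a QCQ of width at most $w(\psi)$.*

*Proof.* Normalise from the inside out, renaming bound variables as needed. Distribute a universal quantifier over a conjunction of blocks. For $\exists x$, gather the blocks in which $x$ is free into one block, merging their leading existential quantifiers with $\exists x$. Drop vacuous quantifiers.

For the second statement, root an optimal tree decomposition of $H_\beta$ at a bag containing $V_\beta$. Attach each recursively rewritten child to a bag containing its free variables. Quantify each $x\in X_\beta$ at the highest bag containing it. ∎

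## 3 Main Results

The following class of queries is essentially that of [CMT26, Section 5], except that we allow an empty outer prefix.

**Definition 3.1.** Let $V=\{v_1,\dots,v_m\}$, with $m\ge0$, and $X$ be disjoint sets of *outer* and *inner* variables. Let $G$ be a graph on $V\cup X$ with at least one edge and with no edge inside $V$. Suppose that $G[X]$ is connected and that every outer variable has a neighbour. A *simple QCQ* is a sentence
$$Q_1v_1\cdots Q_mv_m\,\exists X\bigwedge_{zz'\in E(G)}R_{zz'}(z,z'),$$
with one relation symbol per edge, where $Q_m=\forall$ if $m\ge1$. Its graph $H$ is $G$ together with a clique on $V$.

**Theorem 3.2.** *If $\varphi$ is a simple QCQ and $k=\mathsf{tw}(H)+1$, then $\mathsf{mc}(\varphi,n)\ge n^k/(\log n)^{O(1)}$.*

The first reduction extends this to all self-join-free QCQs.

**Lemma 3.3.** *If $\psi$ is a normal self-join-free QCQ, then $\mathsf{mc}(\psi,n)\ge n^{w(\psi)}/(\log n)^{O(1)}$.*

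Call a normal QCQ *irredundant* if no QCQ obtained from it by deleting one or more atoms is equivalent to it. Every QCQ is equivalent to an irredundant one, by repeated deletion and normalisation. Let $\psi^*$ result from $\psi$ by giving each atom its own relation symbol. The second reduction removes self-joins.

**Lemma 3.4.** *If $\psi$ is irredundant, then $\psi^*\preceq\psi$ by a blow-up.*

*Proof of Theorem 1.1.* Write $\varphi$ as $\psi_1\vee\dots\vee\psi_r$, where the $\psi_i$ are irredundant and none entails another. Assume that $w=w(\psi_1)$ is the largest of the $w(\psi_i)$. By Lemma 2.2, $\varphi$ is equivalent to a positive sentence of width at most $w$. So $k\le w$, and $\varphi$ has monotone Boolean circuits of size $O(n^w)$.

For $i\ge2$ choose a model $F_i$ of $\psi_1$ that falsifies $\psi_i$. A QCQ holds in a direct product exactly when it holds in every factor. Hence $I\mapsto F_2\times\dots\times F_r\times I$ is a blow-up from $\psi_1$ to $\varphi$. By Lemma 3.4, $\psi_1^*\preceq\varphi$ by a blow-up. Lemma 3.3 now gives $\mathsf{mc}(\varphi,n)\ge n^w/(\log n)^{O(1)}$.

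It remains to show $w\le k$. The blow-up gives $\mathsf{logwidth}(\psi_1^*)\le k$. By Theorem 2.1, $\psi_1^*$ then has monotone circuits of size $O(n^k)$. Lemma 3.3 forces $w\le k$. ∎

The proof also shows that $\mathsf{logwidth}(\psi)=w(\psi)$ for irredundant $\psi$, so the exponent can be read off the query. This agrees with the conjecture in [CMT26], with irredundant queries in the role of cores.

The theorem does not survive unrestricted use of disjunction.

**Proposition 3.5.** *Some positive equality-free sentence has logical width $3$ and monotone Boolean circuits of size $O(n^{2.9})$.*

*Proof.* Let $\Delta$ be $\exists x\exists y\exists z\,(E(x,y)\wedge E(y,z)\wedge E(z,x))$, and consider
$$\exists x\exists y\,(E(x,y)\wedge N(x,y))\ \vee\ \big(\forall x\forall y\,(E(x,y)\vee N(x,y))\wedge\Delta\big).$$
The value of $\Delta$ matters only when $N$ is the complement of $E$. As with slice functions [Ber82], we can therefore take a circuit for $\Delta$ based on Strassen's algorithm, push its negations to the inputs, and replace $\neg E$ by $N$.

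With $N$ the complement of $E$, the sentence separates two disjoint directed triangles from a directed $6$-cycle. Two variables cannot separate these structures: in both, a vertex is related to the others in exactly three ways, as predecessor, successor or non-neighbour. ∎

## 4 Simple QCQs

This section proves Theorem 3.2. Fix $\varphi$, $G$, $H$ and $k$ as in its statement, and let $N=|V\cup X|$. Let $V_\forall$ and $V_\exists$ be the sets of universal and existential outer variables. Contracting $X$ in $H$ gives a clique on $m+1$ vertices, so $m\le k-1$.

We start from the usual parity construction [ABD07, BC19, CMT26].

**Lemma 4.1.** *There are finite nonempty sets $D_z$ for the vertices of $H$, constraints $C_{zz'}\subseteq D_z\times D_{z'}$ for its edges, and a nonempty family $\mathcal W$ of partial assignments, such that:*

1. *no total assignment satisfies all constraints;*
2. *$\mathcal W$ is closed under restriction, and each member satisfies the constraints within its domain;*
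3. *a member defined on fewer than $k-1$ variables extends within $\mathcal W$ to any further variable.*

*Proof.* Fix a vertex $z_0$. Let $D_z$ consist of the $0/1$ labellings of the edges at $z$ whose sum is odd if $z=z_0$ and even otherwise. Let $C_{zz'}$ require agreement on the common edge. Summing over all vertices gives (1).

Fix a bramble as in Section 2. For $|Z|\le k-1$, let $\kappa(Z)$ be the component of $H-Z$ containing the bramble sets that avoid $Z$. It shrinks as $Z$ grows. Put into $\mathcal W$ the assignment induced on $Z$ by any edge labelling that has the wrong parity at exactly one vertex, lying in $\kappa(Z)$. The zero labelling shows that $\mathcal W$ is nonempty, and (2) is immediate. To extend to $z$, flip the labels on a path inside $\kappa(Z)$ from the wrong vertex to $\kappa(Z\cup\{z\})$. No edge of this path meets $Z$. ∎

Fix a member $(d_v)_{v\in V}$ of $\mathcal W$ with domain $V$, and let $D=\max_z|D_z|$. Set
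$$t=\lceil 8(k+2)\ln n\rceil,\qquad \eta=\frac1{4^{k+1}N2^Nt^m},\qquad \delta=n^{-k-1},$$
$$\varepsilon=(4t^mD)^{-k},\qquad q=2\left\lceil \frac{(k+2)\ln n}{\varepsilon}\right\rceil .$$
The numbers $t$, $1/\eta$, $1/\varepsilon$ and $q$ are polylogarithmic.

### 4.1 Defining $\mathcal A(e)$ and $\mathcal B(u)$

A *site* of a variable $z$ is a pair $(z,i)$ with $i\in[n]$. We regard $R_{zz'}$ as a relation between sites of $z$ and sites of $z'$. Each variable is owned by Existential or Universal, according to its quantifier.

A *play* is a vector $\omega\in[t]^V$. The *history* $h_z(\omega)$ is the restriction of $\omega$ to the outer variables that precede $z$ and whose owner differs from that of $z$. We write $\omega=(c,\gamma)$, with $c\in[t]^{V_\forall}$ and $\gamma\in[t]^{V_\exists}$. An inner variable has history $c$, and $v_m$ has history $\gamma$.

**Definition 4.2.** A *strategy* $\sigma$ of a player consists of the following data.

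- For each variable $z$ of that player and each history $h$ for $z$, a site $\sigma(z,h)$ of $z$. The triple $(z,h,\sigma(z,h))$ is a *pointer*. It is *on* $\omega$ if $h=h_z(\omega)$.
- For each site $p$ of a variable of the opponent, a *reply* $\sigma[p]$. For an outer variable, $\sigma[p]\in[t]$. For an inner variable $x$, it is a pair $(\gamma,b)$ consisting of a *label* $\gamma\in[t]^{V_\exists}$ and a *value* $b\in D_x$.

Probabilities refer to choosing all these entries independently and uniformly. A strategy has at most $Nt^m$ pointers. We use $e$ for strategies of Existential and $u$ for those of Universal.

**Definition 4.3.** Given $e$, a site $p$ of $z$ *matches* $\omega$ if $z$ is existential and $p=e(z,h_z(\omega))$, or $z$ is universal and $e[p]=\omega_z$. In $\mathcal A(e)$, a pair of sites belongs to $R_{zz'}$ if both match a common play.

**Definition 4.4.** Given $u$, consider an edge $zx$ of $G$ with $x\in X$, a site $p$ of $z$, and a site $p'$ of $x$ with $u[p']=(\gamma,b')$. In $\mathcal B(u)$, the pair $(p,p')$ belongs to $R_{zx}$ unless one of the following holds.

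- **(B1)** $z\in X$ and $u[p]=(\gamma_0,b)$, where $\gamma_0\ne\gamma$ or $(b,b')\notin C_{zx}$.
- **(B2)** $z\in V_\exists$, $u[p]=\gamma_z$, and $(d_z,b')\notin C_{zx}$.
- **(B3)** $z\in V_\forall$, $p=u(z,h)$ for the history $h$ determined by $\gamma$, and $(d_z,b')\notin C_{zx}$.
- **(B4)** $z=v_m$ and $p=u(v_m,\gamma_0)$ for some $\gamma_0\neq\gamma$.

### 4.2 $\mathcal A(e)$ and $\mathcal B(u)$ disagree on $\varphi$

**Lemma 4.5.** *For all $e$ and $u$, we have $\mathcal A(e)\models\varphi$ and $\mathcal B(u)\not\models\varphi$.*

*Proof.* In the evaluation game, let the player concerned always follow the pointer whose history lists that player's replies to the opponent's earlier moves. On $\mathcal A(e)$ all chosen sites then match one play, so Existential wins.

On $\mathcal B(u)$, let $\gamma^*$ list Universal's replies to the outer existential moves, and suppose that all atoms hold at the end. By (B1) and the connectedness of $G[X]$, all chosen inner sites have the same label. If $m\ge1$, then (B4) at an edge of $v_m$ shows that this label is $\gamma^*$. By (B1)–(B3), the values of the inner sites and the $d_v$ satisfy the constraints on all edges of $G$. The $d_v$ also satisfy the constraints inside $V$. This contradicts Lemma 4.1(1). ∎

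### 4.3 States and witnesses

A *pin* is a possible pointer $(z,h,p)$ together with a possible reply to $p$. A strategy *respects* the pin if it has this pointer, when its player owns $z$, or gives this reply to $p$, otherwise. A pin of an outer variable $v$ is *on* $\omega$ if its history is $h_v(\omega)$ and its reply is $\omega_v$.

**Definition 4.6.** A *state* is a set $\Gamma$ of at most $2k$ pins, with distinct sites and distinct pairs $(z,h)$, that satisfies two conditions.

- **(S1)** The pins of $v_m$ have distinct replies.
- **(S2)** Let $c$ be the history of some inner pin. Then all inner pins with history $c$ have the same label $\gamma$, and any pin of $v_m$ with reply $c_{v_m}$ has history $\gamma$. Moreover, $\mathcal W$ contains the assignment formed by the values of these inner pins and by $v\mapsto d_v$ for each outer $v$ that has a pin on $(c,\gamma)$.

Conditions on $v_m$ are void if $m=0$. Subsets of states are states. A state is *over* a set $K$ of sites if all its sites lie in $K$.

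Fix a circuit for $\varphi$ with gates $g_1,\dots,g_S$ in topological order, where $g_S$ is the output. We may assume $S\le n^k$. A *tuple* is a set of sites with at most one site per variable. At stage $j=1,\dots,S$ we shall do three things:

- choose a set $K_j$ of sites;
- declare some tuples of size $k$ *heavy*;
- *discard* some strategies.

Declarations and discards are permanent. Before stage 1 we discard the strategies that have two pointers to the same site. These have probability $o(1)$.

At any stage, define heavy tuples of size less than $k$ by downward induction. Such a tuple $\tau$ is heavy if, for some variable $z$ with no site in $\tau$, at least $\eta n$ sites $p$ of $z$ make $\tau\cup\{p\}$ heavy. A tuple is *alive* if none of its subsets is heavy. The definition has two immediate consequences.

- **(A1)** Adding a uniformly random site of a new variable to an alive tuple leaves it alive, except with probability at most $2^N\eta$.
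- **(A2)** If the empty tuple is heavy, there are at least $(\eta n)^k/k!$ heavy tuples of size $k$.

For a state $\Gamma$, a strategy $\sigma$, a play $\omega$ and $0\le\ell\le m$, let $\tau(\Gamma,\sigma,\omega,\ell)$ be the tuple consisting of

- the sites of the pins of $\Gamma$ on $\omega$ with variable among $v_1,\dots,v_\ell$, and
- the sites of the pointers of $\sigma$ on $\omega$ with variable not among $v_1,\dots,v_\ell$.

We say that $\sigma$ *fits* $\Gamma$ if it respects all pins of $\Gamma$ and all these tuples are alive. In that case it also fits every subset of $\Gamma$, at the current stage and at every earlier one.

**Definition 4.7.** A *witness for $g_j$ over $K$* is a triple $(\Gamma,e,u)$ such that:

- $\Gamma$ is a state over $K$, and $e$ and $u$ fit it at stage $j$;
- every pointer of $e$ or $u$ with site in $K$ is the pointer of a pin of $\Gamma$;
- $g_j(\mathcal A(e))>g_j(\mathcal B(u))$.

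We maintain the following invariant.

> $(\ast)$ Every witness for $g_j$ over $K_j$ contains a strategy that has been discarded by the end of stage $j$.

### 4.4 Small circuits do not separate the structures

**Lemma 4.8.** *There is a polylogarithmic $L$, independent of the circuit, such that $(\ast)$ can be maintained with $|K_j|\le L$. Each stage declares at most $(2L)^k$ tuples of size $k$ heavy, and discards strategies of probability at most $n^{-k-1}(\log n)^{O(1)}$ for each player.*

*Proof.* A constant gate has no witness, so we take $K_j=\emptyset$ for it.

***Input gates.*** Let $g_j$ be the bit $R_{zx}(p,p')$ with $x\in X$, and put $K_j=\{p,p'\}$. Suppose that $(\Gamma,e,u)$ is a witness. The pair is present in $\mathcal A(e)$, so both sites match a common play. Let $c$ be its universal part. Then $p'$ is pinned with history $c$, say with reply $(\gamma,b')$. The pair is absent from $\mathcal B(u)$, so one of (B1)–(B4) holds.

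- In case (B1), $p$ is also pinned with history $c$. By (S2), the labels agree and the values satisfy $C_{zx}$.
- In case (B2), $p$ is pinned with the history determined by $c$ and with reply $\gamma_z$. In case (B3), it is pinned with the history determined by $\gamma$ and with reply $c_z$. Either way its pin is on $(c,\gamma)$, so (S2) gives $(d_z,b')\in C_{zx}$.
- In case (B4), $p$ is pinned with history $\gamma_0$ and reply $c_{v_m}$, so (S2) gives $\gamma_0=\gamma$.

Each case is contradictory, so there is no witness.

***Inner gates.*** Let $g_j$ have arguments $g_{j'}$ and $g_{j''}$, and put $K'=K_{j'}\cup K_{j''}$. Declare all tuples of size $k$ inside $K'$ heavy. Discard the strategies with more than $k$ pointers into $K'$, which have probability at most $(2LNt^m/n)^{k+1}$. Call the strategies that remain *available*.

No witness for $g_j$ over $K'$ consists of available strategies. Indeed, by monotonicity one of the two arguments would be larger on $\mathcal A(e)$ than on $\mathcal B(u)$. Restricting $\Gamma$ to $K_{j'}$ or $K_{j''}$ would then contradict $(\ast)$. Our task is to shrink $K'$ back to size $L$.

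Let $\Gamma$ be a state over $K'$, let $P$ be a player, and let $T\subseteq\mathbb R$. For a set $\pi$ of possible pointers into $K'$, the *cell* $Z_P(\Gamma,T,\pi)$ consists of the available strategies of $P$ such that

- the strategy fits $\Gamma$;
- its pointers into $K'$ that are not pinned in $\Gamma$ are exactly those in $\pi$;
- the value of $g_j$ on its structure lies in $T$.

Call $\pi$ a *petal* if its cell has probability at least $\delta$. Call $(\Gamma,T)$ *spread for $P$* if there is a sequence of $q$ petals with pairwise disjoint sets of sites. The empty petal may be repeated in this sequence.

**Claim.** *There are no $\Gamma$ and $\theta\in\mathbb R$ such that $(\Gamma,[\theta,\infty))$ is spread for Existential and $(\Gamma,(-\infty,\theta))$ is spread for Universal.*

*Proof of the claim.* Suppose otherwise, with petals $\pi_1,\dots,\pi_q$ for Existential and $\rho_1,\dots,\rho_q$ for Universal. For a suitable pair $(i,i')$ we attach replies to the pointers in $\pi_i\cup\rho_{i'}$ and add these pins to $\Gamma$. Call the result $\Gamma^+$. Since the cells contain available strategies, $\Gamma^+$ has at most $2k$ pins, with distinct sites and distinct pairs $(z,h)$. We shall make it part of a witness over $K'$.

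*Step 1: inner replies.* Fix $i$, and consider each history $c$ of an inner pointer in $\pi_i$. Choose a label $\gamma$ as follows. If $\Gamma$ has inner pins with history $c$, use their label. Otherwise, if $\Gamma$ has a pin of $v_m$ with reply $c_{v_m}$, use its history; this pin is unique by (S1). Otherwise use any label.

For $e$ in the cell of $\pi_i$, the tuple $\tau(\Gamma,e,(c,\gamma),m)$ is alive, so at most $k-1$ of its sites lie in $K'$. These include the sites of the outer pins on $(c,\gamma)$ and of all inner pointers into $K'$ with history $c$. The assignment described in (S2) for $\Gamma$ and $(c,\gamma)$ belongs to $\mathcal W$, either by (S2) or because it is a restriction of $(d_v)$. By Lemma 4.1(3), it extends to the variables of the inner pointers of $\pi_i$ with history $c$. We prescribe the resulting values, with label $\gamma$, as the replies to these pointers.

*Step 2: fresh outer replies.* The reply of a new pin of an outer variable $v$ is *fresh* if it differs from

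- the $v$-coordinate of every history and every label in $\Gamma^+$ that has one, and
- the reply of every other pin of $v$ in $\Gamma^+$.

This excludes at most $4k$ values. If all new outer replies are fresh, then $\Gamma^+$ is a state. Condition (S1) is clear. For (S2), let $c$ and $\gamma$ be the history and label of an inner pin. No new pin of $v_m$ has reply $c_{v_m}$, and no new outer pin is on $(c,\gamma)$. So (S2) for $\Gamma$ and Step 1 give what is required.

*Step 3: safe outer replies.* Let $\sigma$ be a strategy of $P$, let $\rho$ be one of the opponent's petals, and let $v$ be an outer variable of the opponent. Let $Z$ be the set of variables of $P$ that come after $v$. Call $a\in[t]$ *safe* for $(\rho,v)$ if the following holds. For every play $\omega$ with $\omega_v=a$, and every alive tuple $\tau_0$ of sites of $\Gamma$ and $\rho$ containing no site of a variable in $Z$, the tuple
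$$\tau_0\cup\{\sigma(z,h_z(\omega)):z\in Z\}$$
is alive.

By (A1), for random $\sigma$ a given $a$ is unsafe with probability at most $t^m\cdot4^k\cdot N2^N\eta=1/4$. Its safety depends only on the pointers whose history has $v$-coordinate $a$, so these events are independent for different $a$. By Hoeffding's inequality, at least $t/2$ values are safe, except with probability $\exp(-t/8)$.

*Step 4: choosing the petals.* Say that a strategy *answers* $(i,i')$ if its replies to the sites of the opponent's petal are as prescribed in Step 1 for inner sites, and are fresh and safe for outer sites. Given $(i,i')$, this property does not depend on the opponent's strategy.

Fix a player, one of that player's petals, and any $q/2$ of the opponent's petals. Choose a uniformly random strategy of the player, starting with its pointers. Except with probability $qm\exp(-t/8)$, at least $t/2$ values are safe for every relevant $(\rho,v)$. Condition on pointers for which this holds. Each of the $q/2$ petals has at most $k$ sites, and $t/2-4k\ge t/4$. So each is answered with probability at least $\varepsilon$. These events are independent, because the petals have disjoint sites. Hence the probability of answering none of them is at most
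$$qm\exp(-t/8)+(1-\varepsilon)^{q/2}\le(qm+1)\,n^{-k-2}<\delta.$$

The cell of $\pi_i$ has probability at least $\delta$. So for each $i$ there are fewer than $q/2$ indices $i'$ such that no member of this cell answers $(i,i')$. The same holds with the players exchanged. Fewer than $q^2$ pairs are excluded in total. We can therefore fix $(i,i')$ and strategies $e,u$ in the two cells that both answer it. Their replies define a state $\Gamma^+$, which both of them respect.

*Step 5: both strategies fit $\Gamma^+$.* Let $\sigma\in\{e,u\}$, and consider $\tau=\tau(\Gamma^+,\sigma,\omega,\ell)$. Let $\tau_0\subseteq\tau$ be the part contributed by pins. If no new pin contributes, then $\tau=\tau(\Gamma,\sigma,\omega,\ell)$, which is alive.

Otherwise let $v_a$ be the first variable whose contributing pin is new, and let $\sigma'\in\{e,u\}$ be the strategy of its owner. The reply $\omega_{v_a}$ is fresh, so no history in $\Gamma^+$ has it as its $v_a$-coordinate. Hence every pin on $\omega$ of a later variable belongs to the owner of $v_a$. It follows that
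$$\tau_0\subseteq\tau(\Gamma,\sigma',\omega,a-1),$$
and the right-hand side is alive because $\sigma'$ fits $\Gamma$.

If $\sigma'=\sigma$, the right-hand side contains all of $\tau$. If $\sigma'\ne\sigma$, then $\tau_0$ contains no site of a variable after $v_a$ owned by the player of $\sigma$. The rest of $\tau$ consists of pointers of $\sigma$ on $\omega$ for such variables. Since the reply $\omega_{v_a}$ is safe, $\tau$ is alive in this case too.

Finally, $g_j(\mathcal A(e))\ge\theta>g_j(\mathcal B(u))$. So $(\Gamma^+,e,u)$ is a witness over $K'$ with available strategies, a contradiction. ◁

***Shrinking $K'$.*** For each state $\Gamma$ over $K'$, let $\theta_\Gamma$ be the largest $\theta$ such that $(\Gamma,[\theta,\infty))$ is spread for Existential, or $-\infty$ if there is none. The maximum exists because $g_j$ takes finitely many values. Put $T_\exists(\Gamma)=(\theta_\Gamma,\infty)$ and $T_\forall(\Gamma)=(-\infty,\theta_\Gamma)$.

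By maximality and the claim, $(\Gamma,T_P(\Gamma))$ is not spread for $P$, for either player $P$. So all its petals are nonempty, and a maximal family of petals with disjoint sites has fewer than $q$ members. Taking the sites of such a family for each player gives a set $J(\Gamma)\subseteq K'$ of at most $2kq$ sites that meets all petals of both players.

Discard the members of every cell $Z_P(\Gamma,T_P(\Gamma),\pi)$ of probability less than $\delta$. Define $K^0=\emptyset$ and
$$K^{i+1}=K^i\cup\bigcup\{J(\Gamma):\Gamma\text{ is a state over }K^i\},\qquad K_j=K^{2k+1}.$$
There are at most $(1+|K|\,t^{2m}D)^{2k}$ states over a set $K$. Hence $|K_j|$ has a polylogarithmic bound $L\ge2$ that does not depend on $|K'|$. Since $|K'|\le2L$, the number of nonempty cells is polylogarithmic as well. This gives the stated bound on the discarded strategies.

To verify $(\ast)$, suppose that $(\Gamma,e,u)$ is a witness over $K_j$ with neither strategy discarded. As $|\Gamma|\le2k$, there is an $i\le2k$ such that $\Gamma$ has no site in $K^{i+1}\setminus K^i$. Let $\Gamma_0$ be the part of $\Gamma$ over $K^i$.

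Since $g_j(\mathcal A(e))>g_j(\mathcal B(u))$, the value for at least one player $P$ lies in $T_P(\Gamma_0)$. That player's strategy belongs to a cell $Z_P(\Gamma_0,T_P(\Gamma_0),\pi)$. It has not been discarded, so $\pi$ is a petal, and some pointer in $\pi$ has its site in $J(\Gamma_0)\subseteq K^{i+1}$. This pointer is pinned in $\Gamma$ but not in $\Gamma_0$. Its site therefore lies in $K^{i+1}\setminus K^i$, a contradiction. ∎

*Proof of Theorem 3.2.* Suppose that the empty tuple is alive after stage $S$. Choose a random strategy of either player.

- It is discarded with probability $o(1)$, since $S\le n^k$.
- It has a pointer into $K_S$ with probability at most $LNt^m/n=o(1)$.
- By (A1), it fails to fit the empty state with probability at most $t^mN2^N\eta\le1/4$.

So there are $e$ and $u$ that avoid all three events. By Lemma 4.5, $(\emptyset,e,u)$ is a witness for the output gate over $K_S$, contradicting $(\ast)$. Hence the empty tuple is heavy, and (A2) gives
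$$S\ \ge\ \frac{(\eta n)^k}{k!\,(2L)^k}\ =\ \frac{n^k}{(\log n)^{O(1)}}.\qquad∎$$

## 5 Reductions to Simple QCQs

### 5.1 Proof of Lemma 3.3

We adapt the contraction of regions in [CMT26], keeping the universe of linear size. Let $\beta$ be a block with $w(\beta)=w(\psi)$, chosen atomic if possible. Interpret every relation symbol outside $\beta$ by the full relation.

If $\beta$ is atomic, then $\psi$ becomes a quantified atom with $w(\psi)$ variables. This is a read-once formula in $n^{w(\psi)}$ input bits, and a circuit must read all of them.

Otherwise $w(\beta)\ge2$. Let $G$ have the edges of $H_\beta$ that meet $X_\beta$. Order and quantify $V_\beta$ as in $\psi$. If $V_\beta\neq\emptyset$, then $Y_\beta\ne\emptyset$, so the last outer variable is universal. We obtain a simple QCQ $\varphi$ with graph $H_\beta$. By Theorem 3.2 it suffices to show $\varphi\preceq\psi$.

Since $\psi$ is self-join-free, we may give each variable its own domain of size $O(n)$. To return to a single universe, map that universe onto each domain and pull the relations back. Give the variables in $V_\beta\cup X_\beta$ the domain $[n]$.

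Consider a child $\chi$ of $\beta$ with free variables $z_1,\dots,z_r$. Let $S_{ij}(a,a')$ be the statement $a=a'$ if $i=j$, the corresponding input bit of $\varphi$ if $z_iz_j\in E(G)$, and true otherwise. It is enough to make $\chi$ express $\bigwedge_{i,j}S_{ij}(z_i,z_j)$. If $\chi$ is atomic, interpret its atom by this conjunction.

If $\chi$ is non-atomic, choose $y\in Y_\chi$ and give it domain $[r]$. Give the other universal variables bound in $\chi$ singleton domains, and the existential ones the domain $[r]\times[n]$. Every atom of $\chi$ contains one of these existential variables. Declare the atom true when

- all such variables in it have the same value $(i,a)$;
- $y=i$, if $y$ occurs in it;
- $S_{ij}(a,z_j)$ holds for every $z_j$ occurring in it.

By connectivity, $\chi$ now says that for each $i$ there is an $a$ with $\bigwedge_jS_{ij}(a,z_j)$. Since $S_{ii}$ forces $a=z_i$, this is the required conjunction. Each bit of the new structure is a constant or a conjunction of boundedly many input bits. ∎

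### 5.2 Proof of Lemma 3.4

For conjunctive queries the lemma follows from the fact that endomorphisms of a core are automorphisms. We prove an analogue for Skolem terms, whose use for QCQs goes back to [CMM15, BM17]. We then transfer it to a finite structure.

Fix an irredundant $\psi$. For an existential variable or an atom $\xi$, let $U(\xi)$ list the universal variables in whose scope it is bound or occurs. For a block $\beta$, let $U_\beta$ list the universal variables above $\beta$, followed by $Y_\beta$. Introduce Skolem terms $\hat x=f_x(U(x))$, and put $\hat y=y$ for universal $y$. Let $\hat\alpha$ be the Skolemised form of the atom $\alpha$. Its variables are exactly those of $U(\alpha)$.

Let $\mathrm{Aut}(\beta)$ be the group of permutations of the bound variables of $\beta$ that map $\beta$ to itself, up to the order of conjuncts and of adjacent quantifiers of the same kind.

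A *self-map* $\mu$ assigns to each existential $x$ a term $\mu(x)$ built from Skolem symbols, variables of $U(x)$ and auxiliary constants. We require that for each atom $\alpha$ there is an atom $\pi(\alpha)$ such that $\mu(\alpha)$ is a substitution instance of $\widehat{\pi(\alpha)}$.

**Lemma 5.1.** *For every self-map $\mu$, any such $\pi$ is a permutation of the atoms. Suppose further that $\beta$ is a non-atomic block and that $\mu(x)=\hat x$ for all existential $x$ not bound in $\beta$. Then there is $s\in\mathrm{Aut}(\beta)$ with $\mu(x)=f_{s(x)}(s^{-1}U_\beta)$ for all $x\in X_\beta$.*

*Proof.* Skolem functions that satisfy the atoms in the image of $\pi$ yield, when composed according to $\mu$, Skolem functions that satisfy all atoms. By irredundancy, $\pi$ is onto.

Extend $\mu$ to all terms by replacing each $f_x$ with the operation defined by $\mu(x)$. Choose $j\ge1$ with $\pi^j=\mathrm{id}$. Then $\mu^j(\hat\alpha)=\hat\alpha\lambda_\alpha$ for a substitution $\lambda_\alpha$ on $U(\alpha)$. If two atoms share an existential variable $x$, their substitutions agree on $U(x)$. By connectivity, $\lambda_\alpha(y)$ is therefore the same for all atoms in the scope of a universal variable $y$. One of these atoms has $y$ as an argument, so $\lambda_\alpha(y)=y$. Thus $\mu^j$ is the identity on terms.

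It follows that $\mu(x)$ contains every variable of $U(x)$, and is neither a variable nor an auxiliary constant. So $\mu$ never decreases the size of a term, and hence preserves it. Therefore $\mu(x)$ is a symbol $f_{s(x)}$ applied to a permutation of $U(x)$, where $s$ permutes the existential variables.

Write $\mu(\hat\alpha)=\widehat{\pi(\alpha)}\vartheta_\alpha$. Comparing sizes around a cycle of $\pi$ shows that $\vartheta_\alpha$ substitutes terms of size one. Comparing numbers of distinct variables around the cycle then shows that it is a bijection from $U(\pi(\alpha))$ to $U(\alpha)$.

Put $s(y)=\vartheta_\alpha^{-1}(y)$ for any atom $\alpha$ in the scope of $y$. By connectivity again, this does not depend on $\alpha$. Now $s$ permutes all variables, maps each $\alpha$ to $\pi(\alpha)$, and satisfies $\mu(x)=f_{s(x)}(s^{-1}U(s(x)))$.

Under the further hypothesis, $s$ fixes each existential $x$ not bound in $\beta$, and fixes $U(x)$ pointwise. So it fixes all variables bound above $\beta$, and it permutes the existential variables and the atoms of $\beta$. Among those variables, $X_\beta$ consists of the ones with the shortest list $U(x)$. So $s$ preserves $X_\beta$ and $Y_\beta$. The children of $\beta$ are the classes of atoms linked by variables bound in the body, so $s$ permutes the children. The same reasoning applies recursively. Hence $s$ restricts to a member of $\mathrm{Aut}(\beta)$. ∎

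Applying the first statement to $\mu(x)=\hat x$ gives:

- **(R1)** If $\hat\alpha$ is an instance of $\hat\alpha'$, then $\alpha=\alpha'$.

The next lemma is a form of the finite quasi-Herbrand models of Bova and Mogavero [BM17]. We include a proof.

**Lemma 5.2.** *For every finite functional signature with a constant, and every $b$, there is a finite algebra generated by the constants in which every solvable system of term equations of size at most $b$ is unifiable.*

*Proof.* By taking a product and its generated subalgebra, it suffices to make one non-unifiable system unsolvable. Using only the injectivity of function symbols, the unification algorithm derives from the system either a clash $f(\dots)=g(\dots)$ with $f\ne g$, or an equation $x=r$ in which $x$ occurs properly in $r$.

In the first case let $Q$ be the trivial algebra. In the second, let $(f_1,i_1),\dots,(f_l,i_l)$ list the symbols and argument positions on the path in $r$ to $x$, and let $Q$ have universe $\{0,1\}^l$. For $j<l$, coordinate $j$ of $f_j$ copies coordinate $j+1$ of argument $i_j$. Coordinate $l$ of $f_l$ negates coordinate $1$ of argument $i_l$. All other coordinates are $0$. Then $x=r$ has no solution in $Q$.

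Let $M_d$ be the finite quotient of the ground term algebra that records the symbols, and the $Q$-values of subterms, down to depth $d$. If the system were solvable in every $M_d$, then by König's lemma it would be solvable in their inverse limit. The operations of that limit are injective with disjoint ranges, and it maps homomorphically to $Q$. This is impossible. ∎

**The finite structure.** Take the Skolem symbols, a constant $c_y$ for each universal $y$, and a finite pool of further constants. The proof of Lemma 5.3 below uses systems that equate atoms of $\psi$ with instances of Skolemised atoms. Their size is bounded in terms of $\psi$ alone. Let $d\ge1$ bound the depth of their most general unifiers. Choose the pool and $b$ sufficiently large in terms of $\psi$ and $d$, and let $M$ be given by Lemma 5.2.

Fix a ground term representing each $a\in M$. Let $\mathrm{top}(a)$ be this term with its subterms at depth $d+1$ replaced by fresh unknowns. Applying Lemma 5.2 to an equation between a shallow term and a truncated term gives:

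- **(R2)** A ground term of depth at most one shares its value in $M$ with no other ground term.

Make $M$ a relational structure whose facts are the values of the $\hat\alpha$ under all assignments. The *standard* value of a variable $z$ or an atom $\alpha$ is the value of $\hat z$ or $\hat\alpha$ under $y\mapsto c_y$.

Symmetries of a block produce duplicate witnesses, which we remove. For each non-atomic $\beta$, each $x\in X_\beta$, and each $s\in\mathrm{Aut}(\beta)$ that is not the identity on $Y_\beta$, delete the value of $f_x(sU_\beta)$ under $y\mapsto c_y$. Let $M_0$ be the remaining induced substructure. By (R2), it contains all standard values and the pool.

**Lemma 5.3.** *Suppose that the body of a non-atomic block $\beta$ holds in $M_0$ when $V_\beta$ has its standard values and each $x\in X_\beta$ has value $a_x$. Then there is $s\in\mathrm{Aut}(\beta)$, fixing $Y_\beta$ pointwise, such that each $a_x$ is the standard value of $s(x)$.*

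*Proof.* Fix Skolem functions witnessing the truth of the body. Give the universal variables bound in the body independent random constants from the pool. This yields a value $a_x$ for every existential $x$ bound in $\beta$, depending only on the constants given to $U(x)$. As the pool is large, we can fix an outcome in which the chosen constants are distinct, and the constant of $y$ occurs in $\mathrm{top}(a_x)$ only if $y\in U(x)$.

Each atom $\alpha$ of $\beta$ now evaluates to a fact of $M$, which is the value of some $\widehat{\pi(\alpha)}$. Write these equalities as a system of equations. Its unknowns are the existential variables bound in $\beta$ and, for each $\alpha$, fresh copies of $U(\pi(\alpha))$. The other variables are replaced by their standard terms or chosen constants. The system is solvable in $M$, so it has a most general unifier $\nu$.

The system remains solvable in $M$, and hence unifiable, when we add the equations $x=\mathrm{top}(a_x)$ with disjoint fresh unknowns. So every function symbol and constant of $\nu(x)$ occurs at the same position in $\mathrm{top}(a_x)$.

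Read the chosen constants, and the $c_y$ with $y\in U_\beta$, as the corresponding variables. Regard all other constants and all remaining unknowns as auxiliary constants. By the choice of the outcome, $\nu(x)$ then uses only variables of $U(x)$. Extending $\nu$ by $x\mapsto\hat x$ outside $\beta$ gives a self-map.

By Lemma 5.1, for $x\in X_\beta$ the term $\nu(x)$ is $f_{s(x)}(s^{-1}U_\beta)$ under $y\mapsto c_y$. This ground term is then the term representing $a_x$. Since $a_x$ was not deleted, $s$ is the identity on $Y_\beta$. ∎

*Proof of Lemma 3.4.* Given a structure $I$ on $[n]$ for $\psi^*$, define $I'$ on $M_0\times[n]$ as follows. A tuple is a fact of $I'$ if its colours form a fact of $M_0$ and, in case this fact is the standard value of an atom $\alpha$, its second coordinates belong to the relation of $\alpha$ in $I$. By (R1) and (R2), that atom is unique. This is a blow-up.

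We show by induction that, when the free variables of a block $\beta$ have standard colours, $\beta$ holds in $I'$ if and only if $\beta^*$ holds in $I$ at the second coordinates. Applied to the outermost blocks, this proves the lemma.

Suppose that $\beta$ holds. Take any values in $I$ for $Y_\beta$, and give them standard colours. If $\beta$ is atomic, its atom holds in $I$ by definition. Otherwise take witnesses for $X_\beta$. The projection onto $M_0$ is a surjective homomorphism, so their colours satisfy the body in $M_0$. By Lemma 5.3, we can permute the witnesses by a symmetry of the body so that their colours become standard. Now apply the induction hypothesis to the children.

Conversely, suppose that $\beta^*$ holds, and take any values in $I'$ for $Y_\beta$. Assume first that their colours are $y\mapsto c_{s(y)}$ for some $s\in\mathrm{Aut}(\beta)$. By symmetry, we may take the colours to be standard. The atomic case is then immediate. Otherwise use witnesses from $I$ with standard colours, and apply the induction hypothesis.

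In the remaining case, colour every existential variable $x$ bound in $\beta$ according to the operation $f_x$ of $M$, and give it any second coordinate. The colours of $U_\beta$ are not an image of the standard ones under $\mathrm{Aut}(\beta)$. So by (R2) no deleted element arises, and by (R1) and (R2) no atom evaluates to a standard fact. Hence all atoms hold in $I'$. ∎

## 6 Conclusions

For QCQs and their finite disjunctions, the least number of variables needed in first-order logic is also the exponent of monotone circuit size. Deleting redundant disjuncts and atoms, rewriting, and evaluating bottom-up is within a polylogarithmic factor of the best monotone real circuit.

Three questions remain.

- Our polylogarithmic loss has an exponent that depends on the query. We do not know how much of this loss is necessary.
- The sentence in Proposition 3.5 uses both self-joins and a disjunction under universal quantifiers. Does Theorem 1.1 hold for all self-join-free positive sentences?
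- We measure cost in terms of the size of the universe. It would be useful to find the exponent for QCQs in terms of the number of tuples.

## References

- **[AB87]** N. Alon and R. Boppana. The monotone circuit complexity of Boolean functions. *Combinatorica* 7, 1987.
- **[ABD07]** A. Atserias, A. Bulatov and V. Dalmau. On the power of $k$-consistency. *ICALP*, 2007.
- **[Ber82]** S. Berkowitz. On some relationships between monotone and non-monotone circuit complexity. Technical report, University of Toronto, 1982.
- **[BC19]** S. Bova and H. Chen. How many variables are needed to express an existential positive query? *Theory of Computing Systems* 63, 2019.
- **[BM17]** S. Bova and F. Mogavero. Herbrand property, finite quasi-Herbrand models, and a Chandra-Merlin theorem for quantified conjunctive queries. *LICS*, 2017.
- **[CMM15]** H. Chen, F. Madelaine and B. Martin. Quantified constraints and containment problems. *Logical Methods in Computer Science* 11(3), 2015.
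- **[CM26]** H. Chen and S. Mengel. Optimally rewriting formulas and database queries: a confluence of term rewriting, structural decomposition, and complexity. 2026. arXiv:2411.10229.
- **[CMT26]** H. Chen, F. Mogavero and S. M. Thompson. Tight width minimisation of self-join-free quantified conjunctive queries. arXiv:2611.20845, 2026.
- **[CLSS26]** T. Choudhury, N. Limaye, K. Sreenivasaiah and S. Srinivasan. New and improved concrete lower bounds for Orthogonal Vectors. arXiv:2607.23799, 2026.
- **[dRV25]** S. F. de Rezende and M. Vinyals. Lifting with colourful sunflowers. *CCC*, 2025.
- **[GGKS18]** A. Garg, M. Göös, P. Kamath and D. Sokolov. Monotone circuit lower bounds from resolution. *STOC*, 2018.
- **[HC99]** A. Haken and S. Cook. An exponential lower bound for the size of monotone real circuits. *Journal of Computer and System Sciences* 58, 1999.
- **[KPR20]** B. Komarath, A. Pandey and C. S. Rahul. Graph homomorphism polynomials: algorithms and complexity. arXiv:2011.04778, 2020.
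- **[KR20]** D. Kush and B. Rossman. Tree-depth and the formula complexity of subgraph isomorphism. arXiv:2004.13302, 2020.
- **[LRR17]** Y. Li, A. Razborov and B. Rossman. On the $\mathrm{AC}^0$ complexity of subgraph isomorphism. *SIAM Journal on Computing* 46, 2017.
- **[LMMPZ22]** S. Lovett, R. Meka, I. Mertz, T. Pitassi and J. Zhang. Lifting with sunflowers. *ITCS*, 2022.
- **[Pud97]** P. Pudlák. Lower bounds for resolution and cutting plane proofs and monotone computations. *Journal of Symbolic Logic* 62, 1997.
- **[Raz85]** A. Razborov. Lower bounds on the monotone complexity of some Boolean functions. *Doklady Akademii Nauk SSSR* 281, 1985.
- **[ST93]** P. Seymour and R. Thomas. Graph searching and a min-max theorem for tree-width. *Journal of Combinatorial Theory, Series B* 58, 1993.
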